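\documentclass[10pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\F}{\mathcal F}
\newcommand{\kl}{\mathcal{KL}}
\newcommand{\ki}{\mathcal K_\infty}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ios}{\textup{\textsc{ios}}}
\newcommand{\olios}{\textup{\textsc{ol-ios}}}
\newcommand{\siios}{\textup{\textsc{si-ios}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}

\begin{document}

\begin{center}
{\large\bf On the Length of the History Norm in\\
Output Stability of Nonlinear Delay Systems}
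\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize\noindent
{\bf Abstract.}
Input-to-output stability (\ios) bounds the transient of an output by the size of the initial state. We ask when the transient of an \ios\ delay system can be bounded instead by a finite record of the output itself. Suppose that the $q\ge1$ unmeasured variables enter the equations linearly, with constant coefficients and finitely many point delays, and that no delay exceeds $\theta$. The dependence on the output and the input may be nonlinear. We prove that \ios\ then implies state independent \ios\ in the history norm of length $(q+2)\theta$. If the nonlinearity grows at most linearly in the output, every length greater than $(q+1)\theta$ suffices. Both thresholds are sharp for every $q$, and no observability or bound on the state is assumed. Outside this class the conclusion can fail completely: we give a planar quadratic \ios\ system that is not output-Lagrange \ios\ in any history norm of finite length, even after a delay-free redefinition of its output.
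\par}

\section{Introduction}

Input-to-output stability (\ios) adapts input-to-state stability \cite{S89} to problems in which only some variables, such as a regulation error, have to be small. Sontag and Wang \cite{SW99,SW00} separated it from two stronger properties. In an \ios\ system the transient of the output is bounded in terms of the whole initial state. In an output-Lagrange \ios\ (\olios) system the initial output bounds the overshoot, and in a state independent \ios\ (\siios) system it also determines a rate of decay. We refer to \cite{KPJ,CKPW} for \ios\ of delay systems and to \cite{BDM} for general infinite-dimensional systems.

Gallolu Kankanamalage, Lin and Wang \cite{GLW} compared the three notions for systems with maximal delay $\theta$. We start from two ideas in their paper. One is that the initial size of a delay-free output should be measured by its \emph{history norm}, the maximum over an interval of length $\theta$. The other is that a robustly forward complete \ios\ system becomes \olios\ after an \emph{output redefinition}. The redefined output is a supremum over all future times and inputs, and one needs the full state to evaluate it. A history norm can be read from the measured signal. Its length $\theta$, however, is inherited from the state equation and need not be the right length for the output. This suggests a question.

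\begin{quote}
\emph{Can the output serve as its own redefinition? That is, does \ios\ imply \olios, or even \siios, when the history norm is taken over a longer window? How long must the window be?}
\end{quote}

Our first contribution, Theorem \ref{t-main}, answers the question for systems that are linear up to output injection, with $q$ unmeasured variables that enter through point delays. This is a standard class in observer design (see \cite{MMV}). It contains the Lur'e systems with point delays whose nonlinearities act on measured variables. In this class \ios\ implies \siios\ with a window of length $(q+2)\theta$. If the nonlinearity grows at most linearly in the output, any length above $(q+1)\theta$ is enough. The delays may be incommensurate, and the unmeasured variables may be unobservable and unbounded. We also show that these \ios\ systems are \siios\ under an output redefinition which is a continuous seminorm. For this class, that settles the two questions on Lipschitz redefinitions in the Conclusion of \cite{GLW}. For general systems an \siios\ redefinition need not exist, even without delays \cite[Section 2.2]{SW99}.

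Our second contribution is to show the limits of these statements. Both thresholds are sharp (Theorem \ref{t-sharp}), so superlinear growth costs one more delay interval in the worst case. If the unmeasured variables enter through a distributed delay, no bound in terms of $q$ and $\theta$ holds for nonlinear systems. If they enter quadratically, there may be no finite window at all (Theorem \ref{t-none}).

The closest earlier work concerns linear systems. Time bounds proportional to the dimension times the delay are classical for small solutions \cite{H70,VL86} and in observability theory \cite{LO81,Sal84}, and our Lemma \ref{l-elim} is the determinant argument familiar from that literature. Lemma \ref{l-global} is a form of continuous final observability modulo the unobservable states. It is related by duality to results on attainable subspaces and exact null controllability \cite{KO77,C84}; see also \cite{RSB}. For nonlinear systems, norm-observability \cite{HLAS} and output-to-state stability \cite{CMW} estimate the whole state from the output, which is generally impossible in our setting. The main new step is Lemma \ref{l-local}. It shows that, from time $(q+1)\theta$ on, each short piece of output can be reproduced from a state whose size is bounded by the output record. This allows us to apply the \ios\ estimate piece by piece, with no growth condition on the nonlinearity.

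Section \ref{s-prel} describes the systems and states two lemmas on linear equations, which are proved in the Appendix. Section \ref{s-notions} defines the stability notions. The positive results are stated in Section \ref{s-pos} and the negative ones in Section \ref{s-neg}. Their proofs occupy Section \ref{s-proofs}, and Section \ref{s-concl} lists some remaining questions.

\medskip
{\it Notations.} We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}_I$ for the supremum norm on an interval $I$, and $a_+=\max\{a,0\}$. The classes $\ki$ and $\kl$ are the usual ones. For $\theta>0$, the space $\X^n=C([-\theta,0],\R^n)$ carries the supremum norm, and $x_t(s)=x(t+s)$ for $s\in[-\theta,0]$. Inputs are measurable and essentially bounded, with essential supremum $\norm u$. Measures are finite and may be signed or matrix valued, $\delta_\tau$ is the unit mass at $\tau$, and $(a*z)(t)=\int a(ds)\,z(t-s)$. The letter $K$ denotes constants that may change from line to line and never depend on the initial state or the input.

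\section{Preliminaries}\label{s-prel}

We consider delay systems with a delay-free output,
\begin{equation}\label{e-sys}
\dot x(t)=f(x_t,u(t)),\qquad y(t)=h_0(x(t)),\qquad x_0=\xi\in\X^n .
\end{equation}
Here $f$ is locally Lipschitz and bounded on bounded sets, and $h_0$ is continuous with $h_0(0)=0$. Solutions exist, are unique, and can be continued while they remain bounded \cite{HVL}. The output $y(t)=y(t,\xi,u)$ is defined from $t=-\theta$ on.

The system is in \emph{output injection form} if $x=(y,w)\in\R^p\times\R^q$ with $q\ge1$, the output is $y$, and
\begin{equation}\label{e-inj}
\begin{aligned}
\dot y(t)&=\sum_{j=0}^kC_jw(t-\tau_j)+g_1(y_t,u(t)),\\
\dot w(t)&=\sum_{j=0}^kA_jw(t-\tau_j)+g_2(y_t,u(t)).
\end{aligned}
\end{equation}
The matrices are constant, possibly zero, and $0=\tau_0<\tau_1<\dots<\tau_k=\theta$. The map $g=(g_1,g_2)$ is locally Lipschitz and bounded on bounded sets, and $g(0,0)=0$. Hence there is $\kappa\in\ki$ with
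\begin{equation}\label{e-kappa}
|g(\phi,\mu)|\le\kappa(\max\{\norm\phi,|\mu|\}).
\end{equation}
Every system $\dot x=\sum_jM_jx(t-\tau_j)+g(y_t,u)$, $y=Fx$, with $F$ of full row rank $p<n$, takes this form after a linear change of coordinates.

The first lemma eliminates the unmeasured variables from a linear equation. Derivatives in both lemmas are understood in the sense of distributions.

\begin{lemma}\label{l-elim}
Let $M$ be an $n\times n$ matrix measure on $[0,\theta]$, let $F$ be an $l\times n$ matrix of rank $l$, and put $N=n-l+1$. There are $l\times l$ matrix measures $b_1,\dots,b_N$, with $b_i$ supported in $[0,i\theta]$, such that the following holds. If $x$ is continuous on $[-\theta,\infty)$ and $\dot x=M*x$ on $[0,\infty)$, then $z=Fx$ satisfies
\[
z^{(N)}+\sum_{i=1}^Nb_i*z^{(N-i)}=0\qquad\text{on }((N-1)\theta,\infty).
\]
\end{lemma}

The second lemma shows that such an equation propagates bounds and gains one derivative per delay interval.

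\begin{lemma}\label{l-prop}
Let $b_i$ be a matrix measure supported in $[0,i\theta]$ for $1\le i\le N$. Let $N'\ge N$ and $T>t_0$. Suppose that $U$ is continuous on $[t_0-N\theta,\infty)$ and
\[
U^{(N')}+\sum_{i=1}^Nb_i*U^{(N'-i)}=0\qquad\text{on }(t_0,\infty).
\]
Then, for each $j\ge1$, $U$ is of class $C^j$ on $[t_0+(j-1)\theta,\infty)$. For each $T'\ge t_0+(j-1)\theta$ there is $K$, independent of $U$, such that
\[
\norm U_{[t_0-N\theta,T']}+\norm{U^{(j)}}_{[t_0+(j-1)\theta,T']}\le K\norm U_{[t_0-N\theta,T]}.
\]
\end{lemma}

\section{Output Stability with a Window}\label{s-notions}

A forward complete system \eqref{e-sys} is \ios\ if there are $\beta\in\kl$ and $\gamma\in\ki$ such that
\begin{equation}\label{e-ios}
|y(t,\xi,u)|\le\beta(\norm\xi,t)+\gamma(\norm u)
\end{equation}
for all $\xi$, $u$ and $t\ge0$. For $L\ge\theta$, the history norm of length $L$ of an output is
\[
H_L(y)=\norm y_{[-\theta,\,L-\theta]}.
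\]

\begin{definition}\label{d-window}
An \ios\ system \eqref{e-sys} is
\begin{itemize}
\item \emph{\olios\ with window $L$} if there is $\sigma\in\ki$ such that
\begin{equation}\label{e-ol}
|y(t)|\le\max\{\sigma(H_L(y)),\ \sigma(\norm u)\};
\end{equation}
\item \emph{\siios\ with window $L$} if there are $\tilde\beta\in\kl$ and $\tilde\gamma\in\ki$ such that
\begin{equation}\label{e-si}
|y(t)|\le\tilde\beta(H_L(y),t)+\tilde\gamma(\norm u).
\end{equation}
\end{itemize}
Each estimate is required along every trajectory and for every $t\ge0$.
\end{definition}

For $L=\theta$ these are the \olios\ and \siios\ properties in the history norm of \cite{GLW}. Estimate \eqref{e-si} implies \eqref{e-ol}, and both persist when $L$ is increased. By time invariance, they bound the future output in terms of $\norm u$ and any output record of length $L$.

Following \cite{GLW}, an \emph{output redefinition} is a continuous map $\bar h:\X^n\to\R_{\ge0}$ with
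\[
\underline\alpha(|h_0(\xi(0))|)\le\bar h(\xi)\le\overline\alpha(\norm\xi)
\]
for some $\underline\alpha,\overline\alpha\in\ki$. It is \emph{delay-free} if it depends only on $\xi(0)$. The system is \emph{\siios\ under $\bar h$} if, for some $\bar\beta\in\kl$ and $\bar\gamma\in\ki$, every trajectory satisfies
\begin{equation}\label{e-sired}
\bar h(x_t)\le\bar\beta(\bar h(\xi),t)+\bar\gamma(\norm u),\qquad t\ge0.
\end{equation}

\section{IOS and SI-IOS under Output Injection}\label{s-pos}

For system \eqref{e-inj}, put $A=\sum_jA_j\delta_{\tau_j}$ and $C=\sum_jC_j\delta_{\tau_j}$. Given $\psi\in\X^q$, let $w^\psi$ be the solution of $\dot w=A*w$ with initial state $\psi$. The \emph{response} of $\psi$ is
\[
v(t,\psi)=(C*w^\psi)(t),\qquad t\ge0.
\]
The states whose response vanishes identically form a closed subspace $\Z$ of $\X^q$.

\begin{theorem}\label{t-main}
Assume that system \eqref{e-inj} is \ios.
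\begin{enumerate}
\item[(a)] The system is \siios\ with window $(q+2)\theta$.
\item[(b)] If $|g(\phi,\mu)|\le\ell\norm\phi+\kappa_0(|\mu|)$ for some $\ell\ge0$ and $\kappa_0\in\ki$, then the system is \siios\ with every window $L>(q+1)\theta$.
\item[(c)] The system is \siios\ under the output redefinition
\begin{equation}\label{e-hbar}
\bar h(\phi,\psi)=\norm\phi+\dist(\psi,\Z),\qquad(\phi,\psi)\in\X^p\times\X^q.
\end{equation}
\end{enumerate}
\end{theorem}

The map \eqref{e-hbar} is a seminorm with $|\phi(0)|\le\bar h(\xi)\le2\norm\xi$ for $\xi=(\phi,\psi)$. It is therefore a globally Lipschitz redefinition, and it does not depend on $g$. Since \eqref{e-sired} implies \eqref{e-ios}, part (c) says that \eqref{e-inj} is \ios\ exactly when it is input-to-state stable relative to the subspace $\{0\}\times\Z$.

For linear systems, part (b) extends to distributed delays, and the estimate is exponential.

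\begin{proposition}\label{p-lin}
Let $M$ be a matrix measure on $[0,\theta]$, and let $F$ have full row rank $n-q$. If the system $\dot x=M*x+Bu$, $y=Fx$, is \ios\ and $L>(q+1)\theta$, then there are $K,a>0$ such that every trajectory satisfies
\[
|y(t)|\le Ke^{-at}H_L(y)+K\norm u,\qquad t\ge0.
\]
\end{proposition}

\begin{example}\label{ex-1}
Let $\theta=1$ and $0\le\tau<\tau'\le1$, and consider
\[
\dot y(t)=-y(t)-y(t)^3+w(t-\tau)-w(t-\tau'),\qquad
\dot w(t)=-w(t)+w(t-1)+u(t).
\]
The state need not stay bounded: $w(t)=t$ solves the second equation for $u\equiv2$. If $w_0=\psi$, then for $0\le t\le1$,
\[
w(t)=e^{-t}\psi(0)+\int_0^te^{s-t}\psi(s-1)\,ds+\int_0^te^{s-t}u(s)\,ds.
\]
The first two terms form an average of values of $\psi$ in which $\psi(0)$ has weight at least $e^{-1}$. Put $\osc\psi=\max\psi-\min\psi$. Then $\osc w_t\le\osc\psi+2\norm u$ for $0\le t\le1$, and $\osc w_1\le(1-e^{-1})\osc\psi+2\norm u$. By iteration,
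\begin{equation}\label{e-osc}
\osc w_t\le(1-e^{-1})^{\lfloor t\rfloor}\osc\psi+8\norm u.
\end{equation}
The forcing in the first equation is bounded by $\osc w_t$, so the system is \ios. It is not \olios\ with window $1$, as one sees by taking $y_0=0$, $u=0$ and $\psi(-\tau)\ne\psi(-\tau')$. By Theorem \ref{t-main}, it is \siios\ with window $3$ for all $\tau$ and $\tau'$.
\end{example}

\section{Sharpness of the Results}\label{s-neg}

Parts (a) and (b) of the next theorem show that neither threshold in Theorem \ref{t-main} can be improved. Part (c) shows that the restriction to point delays cannot be dropped from Theorem \ref{t-main}(a).

\begin{theorem}\label{t-sharp}
Let $\theta>0$.
\begin{enumerate}
\item[(a)] For each $q\ge1$ there is a linear \ios\ system \eqref{e-inj}, with $p=1$, that is not \olios\ with window $(q+1)\theta$.
\item[(b)] For each $q\ge1$ there is an \ios\ system \eqref{e-inj}, with $p=2$ and $g$ Lipschitz on bounded sets, that is not \olios\ with any window $L<(q+2)\theta$.
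\item[(c)] Allow the sum in the first equation of \eqref{e-inj} to be replaced by $\int_0^\theta c(s)w(t-s)\,ds$ with a bounded kernel $c$. Then for each $L\ge\theta$ there is an \ios\ system, with $p=2$ and $q=1$, that is not \olios\ with window $L$.
\end{enumerate}
\end{theorem}

A quadratic term in a single unmeasured variable can rule out all windows at once.

\begin{theorem}\label{t-none}
The system with $\theta=1$ and output $y$ given by
\begin{equation}\label{e-quad}
\begin{aligned}
\dot y(t)&=-y(t)+w(t)\bigl(w(t-\tfrac13)-w(t-\tfrac23)\bigr)+u(t),\\
\dot w(t)&=-w(t)+w(t-1)
\end{aligned}
\end{equation}
is \ios, and its state satisfies $|x(t)|\le2\norm\xi+2\norm\xi^2+\norm u$. There is no finite window with which it is \olios. The same is true when $y$ is replaced by any delay-free output redefinition.
\end{theorem}

System \eqref{e-quad} satisfies the hypotheses of \cite[Theorem 1]{GLW}. Thus the redefinition provided there cannot in general be replaced by a history norm, of any length, of a function of the current state.

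\section{Proofs}\label{s-proofs}

\subsection{Proof of Theorem \ref{t-main}}

We first study the responses, which do not involve $g$. Let $S(t)\psi=w^\psi_t$. This is a strongly continuous semigroup on $\X^q$, and $S(t)$ is compact for $t\ge\theta$ \cite{HVL}. Clearly $v(s,S(t)\psi)=v(t+s,\psi)$.

Fix $T>q\theta$. The output of \eqref{e-inj} gives access to the integral of a response, so we put
\[
Y(t,\psi)=\int_0^tv(s,\psi)\,ds,\qquad[\psi]=\norm{Y(\cdot,\psi)}_{[0,T]}.
\]
A function of $t$ that depends on $\psi$ will be called \emph{dominated on $[a,\infty)$} if it is continuous there and, for each $T'>a$, its norm on $[a,T']$ is at most $K[\psi]$ with $K$ independent of $\psi$.

Extend $Y$ by zero to $[-\theta,0]$. Then $X=(Y,w^\psi)$ solves
\begin{equation}\label{e-X}
\dot X(t)=\sum_{j=0}^kM_jX(t-\tau_j),\qquad
M_j=\begin{pmatrix}0&C_j\\0&A_j\end{pmatrix}.
\end{equation}
Apply Lemma \ref{l-elim} with $FX=Y$, and then Lemma \ref{l-prop} with $N'=N=q+1$ and $t_0=q\theta$. This gives
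\begin{equation}\label{e-dom}
\begin{gathered}
Y\text{ is dominated on }[0,\infty),\\
v^{(j)}\text{ exists and is dominated on }[(q+j)\theta,\infty)\text{ for each }j\ge0.
\end{gathered}
\end{equation}

\subsubsection{Reproducing a response for a short time}

Let $\eta=\frac12\min_j(\tau_j-\tau_{j-1})$. On $[0,\eta]$ the delayed terms of \eqref{e-X} read disjoint pieces of the initial function, so they act as free inputs. This device is also used in \cite[proof of Theorem 10]{MH}. We combine it with the classical algorithm for the largest controlled invariant subspace \cite{W}.

\begin{lemma}\label{l-local}
For each $t_1\ge(q+1)\theta$ there is $K$ with the following property. For every $\psi\in\X^q$ there is $\psi'\in\X^q$ such that
\[
\norm{\psi'}\le K[\psi],\qquad v(s,\psi')=v(t_1+s,\psi)\quad\text{for }0\le s\le\eta.
\]
\end{lemma}

\begin{proof}
Put $B=(M_1\ \cdots\ M_k)$ and $\omega(t)=(X(t-\tau_1),\dots,X(t-\tau_k))$, so that $\dot X=M_0X+B\omega$. Let $\F_0$ be the span of the first $p$ coordinate covectors of $\R^{p+q}$, and define
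\[
\F_{i+1}=\F_i+\{\lambda M_0:\ \lambda\in\F_i,\ \lambda B=0\}.
\]
These spaces increase strictly until they reach a limit $\F$. If $\dim\F=p+r$, then $0\le r\le q$ and $\F=\F_r$. Let $F$ be a matrix whose rows form a basis of $\F$, and put $z=FX$.

\emph{Step 1: $z$ and $\dot z$ are dominated on $[(q+1)\theta,\infty)$.} We claim that for each $\lambda\in\F_i$ the function $\lambda X$ is the $i$th derivative of a function dominated on $[0,\infty)$. For $i=0$ this follows from \eqref{e-dom}. Suppose that $\lambda X=U^{(i)}$ with $U$ dominated. Then $\lambda X$ is the $(i+1)$st derivative of the dominated function $\int_0^tU$. If also $\lambda B=0$, then $\lambda M_0X=\lambda\dot X=U^{(i+1)}$. The claim follows by induction and linearity.

Thus $z=U^{(r)}$ for a vector function $U$ dominated on $[0,\infty)$. Lemma \ref{l-elim}, applied to $F$ with $N=q-r+1$, gives
\[
U^{(N+r)}+\sum_{i=1}^Nb_i*U^{(N+r-i)}=0\qquad\text{on }(N\theta,\infty).
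\]
On this interval the equation involves $U$ only at positive times. Apply Lemma \ref{l-prop} with $t_0=N\theta$, and with $t_0+1$ in place of $T$. It shows that $U^{(r)}$ and $U^{(r+1)}$ are dominated on $[(N+r)\theta,\infty)$. Since $N+r=q+1$, Step 1 is complete.

\emph{Step 2: construction of $\psi'$.} Let $V=\ker F$. A covector $\lambda$ that annihilates $V+\im B$ belongs to $\F$ and satisfies $\lambda B=0$. Then $\lambda M_0\in\F$, so $\lambda$ annihilates $M_0V$. Therefore $M_0V\subseteq V+\im B$, and there is a matrix $G$ with $(M_0+BG)V\subseteq V$. It follows that $F(M_0+BG)=\bar MF$ for some matrix $\bar M$, and
\[
\dot z-\bar Mz=FB(\omega-GX)\in\im(FB).
\]
Let $\dagger$ denote the Moore--Penrose inverse. For $0\le s\le\eta$, define
\[
d(s)=(FB)^\dagger(\dot z-\bar Mz)(t_1+s),
\]
let $\tilde X$ be the solution of
\[
\dot{\tilde X}=(M_0+BG)\tilde X+Bd,\qquad\tilde X(0)=F^\dagger z(t_1),
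\]
and put $(\tilde\omega^1,\dots,\tilde\omega^k)=G\tilde X+d$. By Step 1, these functions are continuous and bounded by $K[\psi]$. Both $F\tilde X(s)$ and $z(t_1+s)$ solve $\dot\zeta=\bar M\zeta+FBd$ with the same initial value, so they coincide. As $\F_0\subseteq\F$, the first $p$ components of $\tilde X(s)$ equal $Y(t_1+s,\psi)$.

The intervals $[-\tau_j,-\tau_j+\eta]$, $1\le j\le k$, are disjoint and do not contain $0$. Define $\tilde\xi\in\X^{p+q}$ by $\tilde\xi(s-\tau_j)=\tilde\omega^j(s)$ for $0\le s\le\eta$, by $\tilde\xi(0)=\tilde X(0)$, and by linear interpolation elsewhere. Then $\norm{\tilde\xi}\le K[\psi]$, and the solution of \eqref{e-X} from $\tilde\xi$ equals $\tilde X$ on $[0,\eta]$.

Let $\psi'$ consist of the last $q$ components of $\tilde\xi$. By the block form of the $M_j$, the derivative of the first $p$ components of $\tilde X$ is $v(\cdot,\psi')$. It is also $v(t_1+\cdot,\psi)$, which proves the lemma.
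\end{proof}

\subsubsection{Reproducing a response for all later times}

\begin{lemma}\label{l-global}
There are $T^*>T$ and $K$ such that $\dist(S(T^*)\psi,\Z)\le K[\psi]$ for all $\psi\in\X^q$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the convolution ring of finite real combinations of the measures $\delta_\tau$, $\tau\ge0$. It is an integral domain, as one sees by multiplying the rightmost atoms of two nonzero elements. In this proof we omit the sign $*$. The word ``eventually'' means for all $t$ beyond a time that does not depend on $\psi$.

Let $O$ be the matrix over $\mathcal P$ with block rows $C,CA,\dots,CA^{q-1}$. By the Cayley--Hamilton theorem, $OA=\Lambda O$ for a matrix $\Lambda$ over $\mathcal P$. Take a generalized inverse of $O$ over the field of fractions and clear denominators. This gives a matrix $G$ over $\mathcal P$ and a nonzero $\rho\in\mathcal P$ with $OGO=\rho O$. We scale $G$ and $\rho$ so that the rightmost atom of $\rho$ has mass one. The matrix $\Pi=\rho I-GO$ satisfies $O\Pi=0$.

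\emph{Step 1: eventually, $\rho^2v$ is produced by a dominated solution.} Write $w=w^\psi$. Eventually $Ow=(v,\dot v,\dots,v^{(q-1)})$. By \eqref{e-dom}, the functions
\[
\hat w=GOw,\qquad e=\dot{\hat w}-A\hat w
\]
are therefore defined and dominated on some interval $[t_1,\infty)$. Eventually $O\hat w=\rho Ow$, and hence
\[
Oe=\Bigl(\frac d{dt}-\Lambda\Bigr)O\hat w=\rho\Bigl(\frac d{dt}-\Lambda\Bigr)Ow=\rho O(\dot w-Aw)=0.
\]
Thus $\Pi e=\rho e$ eventually.

Let $e^+$ equal $e$ on $[t_1,\infty)$ and zero before $t_1$. Let $\check w$ be the solution of $\dot{\check w}=A\check w+\Pi e^+$ that vanishes on $(-\infty,t_1]$. It is dominated, by Gronwall's inequality. The function $O\check w$ vanishes on $(-\infty,t_1]$ and satisfies $\frac d{dt}O\check w=\Lambda O\check w$, so it is identically zero. Consequently $\tilde w=\rho\hat w-\check w$ is eventually dominated, and eventually
\begin{equation}\label{e-tilde}
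\dot{\tilde w}-A\tilde w=\rho e-\Pi e^+=0,\qquad C\tilde w=\rho^2v.
\end{equation}
The last identity is the first block row of $O\tilde w=\rho^2Ow$.

\emph{Step 2: removal of the factor $\rho^2$.} The subspace $\Z$ is invariant under $S(t)$. Thus $S(t)$ acts on the Banach space $Q=\X^q/\Z$, whose norm is $\norm\psi_Q=\dist(\psi,\Z)$. The induced operator is compact for $t\ge\theta$.

Write $\rho^2=\delta_b-\sum_ia_i\delta_{b-s_i}$ with all $s_i>0$, and put $E=\sum_ia_iS(s_i)$. Choose $T^*>T$ so large that $\tilde w$ is dominated, and \eqref{e-tilde} holds, on $[T^*+b-\theta,\infty)$. The segment $\tilde w_{T^*+b}$ has the response
\[
t\mapsto v(T^*+t,\psi)-\sum_ia_iv(T^*+s_i+t,\psi).
\]
This is also the response of $(I-E)S(T^*)\psi$. The two states differ by an element of $\Z$, so
\begin{equation}\label{e-IE}
\norm{(I-E)S(T^*)\psi}_Q\le K[\psi].
\end{equation}

Suppose that the lemma fails for this $T^*$. Then there are $\psi_j$ with $[\psi_j]\to0$ such that $\zeta_j=S(T^*)\psi_j$ has $\norm{\zeta_j}_Q=1$. Choose an integer $l\ge1$ with $ls_i\ge\theta$ for all $i$, so that $E^l$ is compact on $Q$. By \eqref{e-IE},
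\[
\zeta_j-E^l\zeta_j=(I+E+\dots+E^{l-1})(I-E)\zeta_j\to0\quad\text{in }Q.
\]
Hence a subsequence of $(\zeta_j)$ converges in $Q$ to some $\zeta$ with $\norm\zeta_Q=1$. For each $t\ge0$, the map $Y(t,\cdot)$ induces a bounded linear map on $Q$. Along the subsequence, \eqref{e-dom} gives
\[
Y(t,\zeta)=\lim_j\bigl(Y(T^*+t,\psi_j)-Y(T^*,\psi_j)\bigr)=0.
\]
So $\zeta$ has zero response, which contradicts $\norm\zeta_Q=1$.
\end{proof}

\subsubsection{The nonlinear estimates}

Assume now that \eqref{e-inj} satisfies \eqref{e-ios}. We may suppose that $\beta(s,0)\ge s$ for all $s$.

\begin{lemma}\label{l-swap}
If $\psi$ and $\psi'$ have the same response on $[0,a]$, then for all $\phi\in\X^p$ and all $u$, the initial states $(\phi,\psi)$ and $(\phi,\psi')$ give the same output on $[0,a]$.
\end{lemma}

\begin{proof}
If $(y,w)$ is the solution from $(\phi,\psi)$, then $(y,w+w^{\psi'-\psi})$ solves \eqref{e-inj} on $[0,a]$ and starts from $(\phi,\psi')$. The claim follows by uniqueness.
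\end{proof}

In particular, adding an element of $\Z$ to $\psi$ does not change the output. Taking an infimum in \eqref{e-ios}, we obtain
\begin{equation}\label{e-iosq}
|y(t,\xi,u)|\le\beta(\bar h(\xi),t)+\gamma(\norm u).
\end{equation}

Consider the trajectory $x=(y,w)$ from $\xi=(\phi,\psi)$ with input $u$, and let
\[
m(t)=\max\{\norm y_{[-\theta,t]},\ \norm u\}.
\]
Below, $\alpha_1,\alpha_2,\dots$ are $\ki$ functions that do not depend on the trajectory. Write $w=w^\psi+w^g$, where $w^g$ solves $\dot w^g=A*w^g+g_2(y_t,u)$ with zero initial state. By \eqref{e-kappa} and Gronwall's inequality,
\begin{equation}\label{e-wg}
\norm{w^g}_{[-\theta,t]}\le K\kappa(m(t)),\qquad0\le t\le T^*.
\end{equation}
Integration of the first equation in \eqref{e-inj} gives
\begin{equation}\label{e-y}
y(t)=y(0)+Y(t,\psi)+\int_0^t\bigl((C*w^g)(s)+g_1(y_s,u(s))\bigr)\,ds.
\end{equation}
Hence
\begin{equation}\label{e-psi}
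[\psi]\le\alpha_1(m(T)).
\end{equation}
Together with Lemma \ref{l-global} and \eqref{e-wg}, this yields
\begin{equation}\label{e-final}
\bar h(x_{T^*})\le m(T^*)+K[\psi]+K\kappa(m(T^*))\le\alpha_2(m(T^*)).
\end{equation}

\medskip\noindent{\it Proof of parts (a) and (b).}
Take $T=(q+1)\theta$ and $L=(q+2)\theta$ for part (a), and $T=L-\theta$ for part (b). In both cases $T>q\theta$ and $m(T)=\max\{H_L(y),\norm u\}$. We claim that
\begin{equation}\label{e-gap}
m(T^*)\le\alpha_3(m(T)).
\end{equation}

For part (a), let $t_i=T+i\eta$, and consider the finitely many $i\ge0$ with $t_i<T^*$. The state at time $t_i$ is $(y_{t_i},S(t_i)\psi+w^g_{t_i})$. Let $\psi'$ be given by Lemma \ref{l-local} for the time $t_i$. By Lemma \ref{l-swap}, the output on $[t_i,t_{i+1}]$ is also produced, with the shifted input, from the state $(y_{t_i},\psi'+w^g_{t_i})$. By \eqref{e-wg} and \eqref{e-psi}, this state has norm at most
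\[
m(t_i)+K\alpha_1(m(T))+K\kappa(m(t_i))\le\alpha_4(m(t_i)).
\]
Applying \eqref{e-ios} to it gives
\[
m(t_{i+1})\le m(t_i)+\beta(\alpha_4(m(t_i)),0)+\gamma(m(t_i)).
\]
A fixed number of these steps proves \eqref{e-gap}.

For part (b), the growth condition gives $\norm{w^g}_{[-\theta,t]}\le Km(t)+K\kappa_0(\norm u)$ on $[0,T^*]$. Then \eqref{e-y} implies
\[
m(t)\le m(0)+\norm{Y(\cdot,\psi)}_{[0,T^*]}+K\kappa_0(\norm u)+K\int_0^tm(s)\,ds,\qquad0\le t\le T^*.
\]
Now \eqref{e-gap} follows from \eqref{e-dom}, \eqref{e-psi} and Gronwall's inequality.

In both cases, use \eqref{e-gap} for $t\le T^*$. For $t\ge T^*$, apply \eqref{e-iosq} from the state $x_{T^*}$ and use \eqref{e-final}. This gives $|y(t)|\le\tilde\beta(m(T),t)+\gamma(\norm u)$ for all $t\ge0$, with the $\kl$ function
\[
\tilde\beta(s,t)=\beta\bigl(\alpha_2(\alpha_3(s)),(t-T^*)_+\bigr)+\alpha_3(s)e^{T^*-t}.
\]
Thus \eqref{e-si} holds with $\tilde\gamma(s)=\gamma(s)+\tilde\beta(s,0)$.

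\medskip\noindent{\it Proof of part (c).}
Take any $T>q\theta$, and put $\gamma_1(s)=\gamma(s)+s$. For $t\ge T^*$, apply \eqref{e-final} to the trajectory restarted at time $t-T^*$, and bound its output by \eqref{e-iosq}. We obtain
\[
\bar h(x_t)\le\alpha_2\Bigl(\beta\bigl(\bar h(\xi),(t-T^*-\theta)_+\bigr)+\gamma_1(\norm u)\Bigr).
\]
For $0\le t\le T^*$ the operators $S(t)$ are uniformly bounded on $\X^q/\Z$, so \eqref{e-wg} gives
\[
\bar h(x_t)\le m(T^*)+K\bar h(\xi)+K\kappa(m(T^*)).
\]
Here $m(T^*)\le\beta(\bar h(\xi),0)+\gamma_1(\norm u)$, again by \eqref{e-iosq}. Since $\alpha(a+b)\le\alpha(2a)+\alpha(2b)$ for $\alpha\in\ki$, these bounds combine into \eqref{e-sired}.\qed

\subsection{Proof of Proposition \ref{p-lin}}

Put $T=L-\theta>q\theta$. Let $W_0\subseteq C([-\theta,T],\R^{n-q})$ be the space of restrictions of zero-input outputs, and let $W$ be its closure. By Lemmas \ref{l-elim} and \ref{l-prop}, the map
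\[
R:\ y|_{[-\theta,T]}\longmapsto y(\cdot+(q+1)\theta)|_{[-\theta,T]}
\]
is well defined on $W_0$ and is bounded from the supremum norm to the $C^1$ norm. It maps $W_0$ into itself, so it extends to a compact operator on $W$. By \ios, $R^jz\to0$ for every $z\in W_0$.

After complexification, let $P$ be the spectral projection of $R$ for the eigenvalues of modulus at least one. It has finite rank. For $z\in W_0$ we have $R^jPz=PR^jz\to0$, which forces $Pz=0$. By density $P=0$, so the spectral radius of $R$ is less than one. The translates of $[-\theta,T]$ by nonnegative multiples of $(q+1)\theta$ cover $[-\theta,\infty)$. Hence every zero-input output $y^0$ satisfies $|y^0(t)|\le Ke^{-at}H_L(y^0)$ for some $a>0$.

A general output is $y=y^0+y^u$, where $y^u$ comes from the zero initial state. Linearity and \eqref{e-ios} give $|y^u(t)|\le\gamma(1)\norm u$. In particular $H_L(y^0)\le H_L(y)+\gamma(1)\norm u$, and the result follows.\qed

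\subsection{Proof of Theorem \ref{t-sharp}}

After rescaling time we may take $\theta=1$. The systems constructed here do not depend on $u$.

\medskip\noindent{\it Proof of part (a).}
Denote the components of $w$ by $w^1,\dots,w^q$, put $w^0=y$, and consider the exponentially stable cascade
\[
\dot w^i(t)=-w^i(t)+w^{i+1}(t-1)\quad(0\le i<q),\qquad\dot w^q(t)=-w^q(t).
\]
For $0<\ve<1$, let $w^q(s)=(1+s/\ve)_+$ on $[-1,0]$, and let the other initial functions be zero. By induction on $i$, the function $w^{q-i}$ takes values in $[0,1]$, vanishes on $[-1,i-\ve]$, and is at least $(t-i)^ie^{i-t}/i!$ for $t\ge i$. Thus $H_{q+1}(y)=\norm y_{[-1,q]}\le\ve$, while $y(q+1)\ge e^{-1}/q!$. Letting $\ve\to0$ excludes \eqref{e-ol}.

\medskip
For parts (b) and (c) we use an equation that is stable under smooth forcing but can blow up under rough forcing. The idea of exploiting such a gap is due to Mancilla-Aguilar and Haimovich \cite{MH}, who used the gap between continuous and measurable signals. We need the gap between $C^{\nu+1}$ and $C^\nu$.

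For an integer $\nu\ge1$, $r\in\R$ and $\phi\in\X^1$, define
\[
\Delta_s\phi=\sum_{i=0}^{\nu+1}(-1)^i\binom{\nu+1}i\phi(-is),\qquad
\Theta(r,\phi)=|r|^{\nu+1/2}\max_{0\le s\le1/(\nu+1)}(1-|r|s)_+\,|\Delta_s\phi|.
\]
Let $\chi(s)=\min\{1,(s-1)_+\}$, and consider
\begin{equation}\label{e-det}
\dot r(t)=-r(t)+\bigl(r(t)+r(t)^2\bigr)\,\chi\bigl(\Theta(r(t),z_t)\bigr).
\end{equation}
The right-hand side is Lipschitz on bounded sets.

\begin{lemma}\label{l-det}
Consider an exponentially stable linear delay system with state $(z,w)$, where $z$ is scalar and $\theta=1$. Let $I\subset(0,\infty)$ be an open interval of length at most one. Assume the following.
\begin{enumerate}
\item[(i)] Every solution has $z\in C^{\nu+1}[0,\infty)$ and $|z^{(\nu+1)}(t)|\le K_0\norm{(z_0,w_0)}$ for $t\ge0$.
\item[(ii)] For every $b\in C_c^\infty(I)$ there is a solution with $z=b$ on $I$ and $\norm z_{[-1,\sup I]}\le K\norm b_{C^\nu}$.
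\end{enumerate}
Then the system obtained by adjoining \eqref{e-det}, with output $y=(z,r)$, is \ios. It is not \olios\ with any window $L<1+\sup I$.
\end{lemma}

\begin{proof}
The sign of $r$ is constant along a solution. We always have $\frac d{dt}|r|\le r^2$, and $\frac d{dt}|r|=-|r|$ when $\Theta\le1$.

Let $R=\norm\xi>0$. If $|r(t)|\ge(\nu+2)R$, the first inequality gives
\[
t\ge\frac1R-\frac1{|r(t)|}\ge\frac{\nu+1}{|r(t)|}.
\]
Only steps $s<1/|r(t)|$ contribute to $\Theta(r(t),z_t)$, and for these steps $\Delta_sz_t$ involves $z$ at nonnegative times only. By (i), $|\Delta_sz_t|\le K_0Rs^{\nu+1}$, so $\Theta\le K_0R|r(t)|^{-1/2}$. Therefore $|r|$ is decreasing whenever it is at least
\[
\bar r(R)=\max\{(\nu+2)R,\ K_0^2R^2\}.
\]
It follows that $|r(t)|\le\bar r(R)$ and that the system is forward complete.

Exponential stability now gives $\Theta\le KR\,\bar r(R)^{\nu+1/2}e^{-at}$ for some $a>0$. Thus $\Theta\le1$ for $t\ge t_R:=a^{-1}\ln(1+KR\,\bar r(R)^{\nu+1/2})$, and $|r(t)|\le\bar r(R)e^{t_R-t}$ for all $t\ge0$. This is a $\kl$ bound, so the system is \ios.

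Next let $L<1+\sup I$. Choose $T<t^*$ in $I$ with $T\ge L-1$ and $2T-t^*\in I$. The number
\[
c_\nu=\Bigl|\sum_{i=0}^{\nu+1}(-1)^i\binom{\nu+1}i\Bigl(1+\frac i{\nu+1}\Bigr)^{\nu+1/2}\Bigr|
\]
is positive, because the $(\nu+1)$st derivative of $s^{\nu+1/2}$ has no zero in $[1,2]$. Fix $\zeta\in C_c^\infty(I)$ equal to one on $[2T-t^*,t^*]$. Fix also a smooth function $\zeta_0$ equal to zero on $(-\infty,\frac12]$ and to one on $[1,\infty)$. For $0<\ve<t^*-T$, put
\[
b_\ve(t)=\frac4{c_\nu}\,\zeta(t)\,\zeta_0\Bigl(\frac{t^*-t}\ve\Bigr)(t^*-t)_+^{\nu+1/2}.
\]
These functions belong to $C_c^\infty(I)$, and their $C^\nu$ norms are bounded uniformly in $\ve$. Let $z$ be given by (ii) for $b_\ve$.

With this $z$, \eqref{e-det} is a scalar ordinary differential equation. Take its solution with $r(T)=1/(t^*-T)$. Since $\dot r\ge-r$ for $r>0$, the solution extends back to $t=0$, with $0<r\le e^T/(t^*-T)$ on $[0,T]$. Extend it by a constant to $[-1,0]$. We obtain a trajectory of the full system for which $H_L(y)$ is bounded uniformly in $\ve$.

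For $T\le t\le t^*-\ve$, take $s=(t^*-t)/(\nu+1)$ in the definition of $\Theta$. The points $t-is$, $0\le i\le\nu+1$, lie in $[2T-t^*,t^*-\ve]$. Hence $|\Delta_sz_t|=4(t^*-t)^{\nu+1/2}$ and
\[
\Theta\Bigl(\frac1{t^*-t},z_t\Bigr)\ge\frac{4\nu}{\nu+1}\ge2.
\]
So $1/(t^*-t)$ solves \eqref{e-det} on $[T,t^*-\ve]$. By uniqueness $r(t^*-\ve)=1/\ve$, and letting $\ve\to0$ excludes \eqref{e-ol}.
\end{proof}

From now on, $D=\frac d{dt}+1$.

\medskip\noindent{\it Proof of part (b).}
Let $e_1,\dots,e_q$ be the standard basis of $\R^q$. Let $P$ be the cyclic permutation matrix with $Pe_1=e_q$ and $Pe_i=e_{i-1}$ for $i>1$, and put $\Gamma=\frac14(P+e_qe_q^\top)$. Consider
\[
\dot z(t)=-z(t)+e_1^\top w(t),\qquad\dot w(t)=-w(t)+\Gamma w(t-1).
\]
The operator norm of $\Gamma$ is at most $\frac12$, so this system is exponentially stable. It satisfies (i) with $\nu=1$.

Put $\mu_j=e_1^\top\Gamma^je_1$. The graph of the nonnegative matrix $\Gamma$ is a cycle of length $q$ with a loop at vertex $q$. Hence $\mu_j=0$ for $1\le j<q$, and $\mu_{q+1}>0$. Given $b\in C_c^\infty(0,1)$, take $z_0=0$ and $w(s)=\mu_{q+1}^{-1}(D^{q+2}b)(s+1)e_1$ on $[-1,0]$. For $1\le j\le q+1$ and $0\le s\le1$, substitution into the equations shows that
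\[
w(j-1+s)=\frac{(D^{q+2-j}b)(s)}{\mu_{q+1}}\,\Gamma^je_1,\qquad
z(j-1+s)=\frac{\mu_j}{\mu_{q+1}}(D^{q+1-j}b)(s).
\]
Thus $\norm z_{[-1,q+1]}\le K\norm b_{C^1}$ and $z(q+s)=b(s)$. So (ii) holds with $I=(q,q+1)$. The system of Lemma \ref{l-det} has the form \eqref{e-inj} with $p=2$, and the lemma gives part (b).

\medskip\noindent{\it Proof of part (c).}
Choose an integer $\nu\ge L$ and put $d=1/(\nu+1)$. Let $c$ be the $\nu$-fold convolution of the indicator function of $[0,d]$. Consider the exponentially stable system
\[
\dot z(t)=-z(t)+(c*w)(t),\qquad\dot w(t)=-w(t)+\tfrac12w(t-1).
\]
The derivatives of $c$ up to order $\nu$ are measures on $[0,1]$, so (i) holds.

For $b\in C_c^\infty(0,d)$, the function
\[
\tilde b=c*b^{(\nu)}=\sum_{i=0}^\nu(-1)^i\binom\nu ib(\cdot-id)
\]
belongs to $C_c^\infty(0,1)$, equals $b$ on $(0,d)$, and satisfies $\norm{\tilde b}_{C^\nu}\le2^\nu\norm b_{C^\nu}$. Take $z_0=0$ and $w(s)=2^{\nu+1}(D^{\nu+2}b^{(\nu)})(s+1)$ on $[-1,0]$. For $1\le j\le\nu+1$ and $0\le s\le1$,
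\[
w(j-1+s)=2^{\nu+1-j}(D^{\nu+2-j}b^{(\nu)})(s),\qquad
z(j-1+s)=2^{\nu+1-j}(D^{\nu+1-j}\tilde b)(s).
\]
Hence (ii) holds with $I=(\nu,\nu+d)$, and Lemma \ref{l-det} gives part (c).\qed

\subsection{Proof of Theorem \ref{t-none}}

The second equation of \eqref{e-quad} is that of Example \ref{ex-1} with zero input. The averaging formula there gives $|w(t)|\le\norm\xi$. By \eqref{e-osc}, the term
\[
\pi(t)=w(t)\bigl(w(t-\tfrac13)-w(t-\tfrac23)\bigr)
\]
satisfies $|\pi(t)|\le2\norm\xi^2(1-e^{-1})^{\lfloor t\rfloor}$. Since $\dot y=-y+\pi+u$, both \ios\ and the bound on the state follow.

Suppose that the system is \olios\ with some window $L$ for a delay-free redefinition $\bar h_0(y,w)$. This includes the case $\bar h_0=|y|$. Every point $(0,a)$ is an equilibrium for $u=0$, so the \ios\ estimate for the output $\bar h_0$ forces $\bar h_0(0,a)=0$. By the lower bound in the definition of a redefinition, $\bar h_0(y,w)$ therefore vanishes exactly when $y=0$.

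Choose an integer $N\ge L$ and a nonzero $b\in C_c^\infty(0,\frac13)$ with $b\ge0$. Take $u=0$, $y_0=0$ and $w(s)=(D^Nb)(s+1)$ on $[-1,0]$. Then
\[
w(j-1+s)=(D^{N-j}b)(s),\qquad0\le j\le N,\quad0\le s\le1.
\]
On $[-1,N]$, the function $w$ vanishes outside $(0,\frac13)+\mathbb Z$. If $t$ lies in this set, then $t-\frac13$ and $t-\frac23$ do not. Hence $\pi=0$ on $[0,N]$ and $y=0$ on $[-1,N]$. Estimate \eqref{e-ol} for the output $\bar h_0$ now gives $y\equiv0$, and so $\pi\equiv0$.

On the other hand, for $\frac13\le s\le1$,
\[
w(N+s)=ae^{-s},\qquad a=\int_0^{1/3}e^{t}b(t)\,dt>0.
\]
Thus $\pi(N+1)=a^2e^{-1}(e^{-2/3}-e^{-1/3})\ne0$, a contradiction.\qed

\section{Conclusion}\label{s-concl}

For systems of the form \eqref{e-inj}, the distinction between \ios, \olios\ and \siios\ disappears once the history norm has length $(q+2)\theta$, and no shorter length works for the whole class. For quadratic systems the distinction between \ios\ and \olios\ can survive at every length. In our example the output stays at zero for an arbitrarily long time and then leaves zero. This mechanism needs the delay, since a zero-input output of an analytic ordinary differential equation with an analytic output map is analytic in time.

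Two questions are left open. The system in Theorem \ref{t-sharp}(c) is superlinear and depends on $L$. We do not know whether Theorem \ref{t-main}(b) extends to distributed delays beyond the linear case of Proposition \ref{p-lin}. Also, the nonlinearity in Theorem \ref{t-sharp}(b) is a functional of the output history. We do not know whether the full length $(q+2)\theta$ can be necessary when $g$ is a polynomial in $y(t)$ and $u(t)$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{l-elim}}

The case $N=1$ is a change of coordinates, so let $N\ge2$. Choose linear coordinates $x=(z,\omega)$ with $\omega\in\R^{N-1}$. Write $\partial=d/dt$ and omit the sign $*$. On $(0,\infty)$,
\[
(\partial I-M_{11})z=M_{12}\omega,\qquad(\partial I-M_{22})\omega=M_{21}z.
\]
Say that an operator has weight $j$ if it has the form $\sum_{i=0}^ja_i\partial^{j-i}$, with each $a_i$ a measure supported in $[0,i\theta]$. Weights add under composition, and scalar operators of this kind commute. An operator of weight $j$ turns an identity on $(a,\infty)$ into an identity on $(a+j\theta,\infty)$.

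The determinant $d$ of $\partial I-M_{22}$ has weight $N-1$ and leading term $\partial^{N-1}$. Its adjugate $\Phi$ has weight $N-2$. Applying $\Phi$ to the second equation gives $d\,\omega=\Phi M_{21}z$ on $((N-2)\theta,\infty)$. Applying $d$ to the first then gives
\[
\bigl(d\,(\partial I-M_{11})-M_{12}\Phi M_{21}\bigr)z=0\qquad\text{on }((N-1)\theta,\infty).
\]
This operator has weight $N$ and leading term $\partial^NI$, as required.\qed

\subsection{Proof of Lemma \ref{l-prop}}

Let $J$ denote integration from $t_0$, and put $R=\norm U_{[t_0-N\theta,T]}$. The function
\begin{equation}\label{e-P}
P=U+\sum_{i=1}^NJ^i(b_i*U)
\end{equation}
is continuous on $[t_0,\infty)$ and satisfies $P^{(N')}=0$. It is therefore a polynomial of degree less than $N'$. Since $\norm P_{[t_0,T]}\le KR$ and $T>t_0$, its coefficients are bounded by $KR$. For $t_0\le t\le T'$, identity \eqref{e-P} then gives
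\[
|U(t)|\le KR+K\int_{t_0}^t\norm U_{[t_0-N\theta,s]}\,ds.
\]
The bound on $U$ follows from Gronwall's inequality.

For the derivatives we use \eqref{e-P} and induction on $j$. If $i\ge j$, then $J^i(b_i*U)$ is of class $C^j$ on $[t_0,\infty)$, with the required bound. If $i<j$, the values of $b_i*U$ on $[t_0+(j-1)\theta,\infty)$ involve $U$ only on $[t_0+(j-i-1)\theta,\infty)$. By induction, $U$ is of class $C^{j-i}$ there, and $U^{(j-i)}$ is bounded by $KR$ on each compact interval. So the $j$th derivative of $J^i(b_i*U)$, which is $b_i*U^{(j-i)}$, also has the required bound.\qed

\end{document}
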